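# A Differentially-Private Glivenko–Cantelli Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which classes of counting queries admit differentially private (DP) synthetic data whose error, maximized over the class, tends to zero under every distribution. Under the usual separability condition, these are exactly the universal Glivenko–Cantelli classes, that is, the classes for which the raw sample has this property. They include every separable VC class, such as halfspaces in $\mathbb R^d$, with no margin, density or discretization assumption. By contrast, distribution-free guarantees are impossible already for thresholds on the line. We also find the exact range of the privacy parameter $\delta$ in which the characterization holds, and show that separability cannot be dropped. As applications, we obtain private synthetic data with a certified error, and proper private semi-supervised learners that work for arbitrary marginals.

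## 1 Introduction

A large sample can stand in for the distribution it came from. The theorem of Glivenko and Cantelli makes this precise for threshold queries, and that of Vapnik and Chervonenkis [VC71] does so for VC classes. When the sample is sensitive, one would like to publish a synthetic dataset that has the same property and protects the individuals in it. The standard form of protection is the following.

**Definition 1.1** ([DMNS06]). A randomized algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* if $\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta$ for all events $E$ and all datasets $S,S'$ that differ in a single record.

On continuous domains, the theory of private synthetic data is largely negative. Blum, Ligett and Roth [BLR13] handled every VC class on a finite domain. They also showed that intervals on the real line cannot be handled with $\delta=0$, and they answered halfspace queries only after weakening the accuracy requirement by a margin. Allowing $\delta>0$ does not help [BNSV15], and finite Littlestone dimension is now known to be necessary [ALMM19, BoLM20].

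These lower bounds choose a new hard distribution for each sample size. In classification, Bousquet et al. [BKK+22] escaped such bounds by fixing the distribution first. They run a private histogram whose resolution grows slowly with the sample size, and they use its output in place of public data. We apply this idea to the problem that the lower bounds leave open:

> *For which query classes can private synthetic data converge, uniformly over the class, under every distribution?*

To our knowledge, the answer was unknown even for halfspaces.

### 1.1 Fixing the setting

Let $\mathcal X$ be a standard Borel space, and let $\mathcal C$ be a nonempty class of Borel subsets, viewed as counting queries. Write $P_S$ for the empirical measure of a dataset $S$, and put $\|\mu-\nu\|_{\mathcal C}=\sup_{C\in\mathcal C}|\mu(C)-\nu(C)|$. A *sanitizer* maps a dataset $S$ to a nonempty finite dataset $\hat S$. Its error is
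$$\operatorname{err}_P(n)=\mathbb E_{S\sim P^n,\ \hat S\leftarrow\mathcal A(S)}\|P_{\hat S}-P\|_{\mathcal C}.$$

The impossibility results above concern the first of the next two requirements. We study the second.

**Definition 1.2.** A sanitizer is *uniformly consistent* if $\sup_P\operatorname{err}_P(n)\to0$. It is *universally consistent (UC)* if $\operatorname{err}_P(n)\to0$ for every distribution $P$ on $\mathcal X$.

Only the rate may depend on $P$. Accuracy is still uniform over the queries, and privacy must hold for all neighboring datasets. The non-private benchmark is the sanitizer that returns its input.

**Definition 1.3** (see [DGZ91]). The class $\mathcal C$ is *universal Glivenko–Cantelli (UGC)* if $\mathbb E_{S\sim P^n}\|P_S-P\|_{\mathcal C}\to0$ for every $P$.

We identify sets with their indicators, and convergence of sets is always pointwise. We use the customary regularity condition of empirical process theory.

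**Definition 1.4.** The class $\mathcal C$ is *separable* if it has a countable subclass $\mathcal F$ such that every member of $\mathcal C$ is the limit of a sequence from $\mathcal F$.

Countable classes are separable. So are halfspaces, boxes, balls and semi-algebraic sets of bounded description complexity, by taking rational parameters.

### 1.2 Our results

Our main result is that privacy does not shrink the family of classes that can be consistently sanitized.

**Theorem 1.5.** *Let $\mathcal C$ be separable, let $\varepsilon>0$, and let $\delta:\mathbb N\to(0,1)$ satisfy $\log(1/\delta(n))=o(n)$. The following are equivalent.*

1. *$\mathcal C$ is UGC.*
2. *$\mathcal C$ has a UC sanitizer, not necessarily private.*
3. *$\mathcal C$ has an $(\varepsilon,\delta(n))$-differentially private UC sanitizer.*

*In particular, all three hold for every separable class of finite VC dimension.*

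If $P$ has a density on $\mathbb R^d$, the estimator of [BKK+22] converges in total variation and so answers all queries at once. No estimator does this for all distributions [DG90], and singular distributions are the real difficulty. Suppose that $P$ is supported on an unknown line in the plane. Both closed halfplanes bounded by the line have mass one, so almost all synthetic points must lie *exactly* on it. No fixed sequence of grids achieves this. Here one can recover the line by linear algebra, but a general class offers no such structure.

We show that the UGC property itself provides a substitute. There are countably many maps from samples to points with the following property. Under every $P$, the values that these maps take with positive probability hit every set $C\triangle C'$ of positive mass. We call these values *landmarks*. Since a landmark recurs across independent blocks of data, a stability-based histogram can release it. Once released, the landmarks serve as public data. The construction of the maps rests on an ordinal rank that plays the role of codimension.

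We complement Theorem 1.5 in three ways.

#### 1.2.1 The role of $\delta$

Say that two points have the same *type* if they belong to the same members of $\mathcal C$. The next theorem covers every choice of $\delta$ that Theorem 1.5 omits, including pure privacy.

**Theorem 1.6.** *Let $\mathcal C$ be separable and let $\varepsilon>0$. Suppose that for some $c>0$ we have $\delta(n)\le e^{-cn}$ for infinitely many $n$. Then $\mathcal C$ has an $(\varepsilon,\delta(n))$-differentially private UC sanitizer if and only if there are only countably many types.*

#### 1.2.2 The role of separability

Without separability, Theorem 1.5 fails for every $\delta(n)=o(1/n)$, even in VC dimension one.

**Theorem 1.7.** *There is a UGC class $\mathcal C$ of pairwise disjoint Borel subsets of $\{0,1\}^{\mathbb N}$ with the following property. If an $(\varepsilon,\delta(n))$-differentially private sanitizer satisfies $\mathbb E|P_{\hat S}(C)-P(C)|\to0$ for every $P$ and every $C\in\mathcal C$, then $\delta(n)\ge 1/(2\pi n)$ for all large $n$.*

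Since a single set forms a separable UGC class, this also shows that the sanitizer in Theorem 1.5 has to depend on the class.

#### 1.2.3 Applications

Although the rate depends on $P$, the error can be certified privately. This yields a sanitizer that decides by itself when to stop reading data, and whose accuracy guarantee is distribution-free (Theorem 5.1). We also obtain proper private learners (Theorem 5.2). For separable VC classes, this extends the semi-supervised learner of [BKK+22], whose analysis uses a density, to all marginals.

Our results are information-theoretic, and we make no claim about running time. They concern counting queries. We do not know whether Theorem 1.5 holds for all bounded real-valued UGC classes.

### 1.3 Related work

Uniformly consistent private sanitization is governed by the Littlestone dimension [ALMM19, BoLM20, GGKM21]. Earlier positive results beyond Littlestone classes give up something that we retain. They relax accuracy by a margin [BLR13], restrict attention to Lipschitz queries [BSV24], assume a density or smoothness [WZ10, HRS20, BKK+22], or use public data [BCM+20]. Blanchard et al. [BSR26] study private classification under restricted families of distributions. Afzali et al. [AAB+26] prove that every family of distributions that is learnable in total variation is privately learnable. Their hypothesis fails for the family of all distributions, which is the one we consider.

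Van Handel [vH13], following Adams and Nobel [AN12], showed that separable UGC classes have finite brackets under every $P$. The brackets depend on $P$, and his result gives no way of finding them privately.

Several of our tools have precedents. Reducing a class to its traces on auxiliary points comes from [BNS15, ABM19, BCM+20], and aggregation over blocks comes from [NRS07]. Bun, Livni and Moran [BuLM20] use the Littlestone dimension to force an output to recur, and then release it with a histogram. Exact private recovery of subspaces appears in [SS21]. Our rank is a variant of the independence indices of Bourgain [Bou80].

## 2 Preliminaries

As in [BHM+21], algorithms are universally measurable functions of their inputs and coins. Such functions are closed under composition, and coanalytic sets are universally measurable [Kec95].

### 2.1 Preliminaries from differential privacy

Differential privacy is preserved by post-processing. We use two standard mechanisms.

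**Theorem 2.1** (Laplace mechanism [DMNS06]). *If changing one record changes a vector by at most $\Delta$ in $\ell_1$ norm, then adding independent $\mathrm{Lap}(\Delta/\varepsilon)$ noise to its coordinates is $(\varepsilon,0)$-DP.*

**Theorem 2.2** (Stability-based histogram; see [BNS19]). *The following algorithm is $(\varepsilon,\delta)$-DP over any domain. Add independent $\mathrm{Lap}(2/\varepsilon)$ noise to the count of each value that occurs in the input. Release the values whose noisy count is at least $1+\frac2\varepsilon\ln\frac2\delta$, together with these noisy counts.*

### 2.2 Preliminaries from empirical processes and topology

Fix $\mathcal F$ as in Definition 1.4, together with an enumeration of it. Bounded convergence gives $\|\mu-\nu\|_{\mathcal C}=\|\mu-\nu\|_{\mathcal F}$ for all probability measures $\mu,\nu$. We may therefore work with $\mathcal F$.

We identify $\mathcal X$ with a closed subset of $\mathbb N^{\mathbb N}$ in which every member of $\mathcal F$ is clopen. This leaves the Borel sets unchanged [Kec95, §13.A and Theorem 7.8]. A *cell* is a nonempty set of the form $\{x\in\mathcal X: x\text{ begins with }u\}$, where $u$ is a finite string. The cells form a countable base of clopen sets, and a strictly decreasing sequence of cells shrinks to a point of $\mathcal X$. Every nonempty closed set $Y$ has a lexicographically least point, denoted $\min Y$. We fix a default point $x_0\in\mathcal X$.

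**Definition 2.3.** A *frame* is a nonempty finite set of cells. It *meets* a set $A$ if each of its cells intersects $A$.

Let $\mathcal G$ be a class of clopen sets. A *$\mathcal G$-split* of a frame $\mathcal U$ is a frame $\{U^0,U^1:U\in\mathcal U\}$ such that, for a single $B\in\mathcal G$,
$$U^1\subseteq U\cap B\quad\text{and}\quad U^0\subseteq U\setminus B\qquad\text{for all }U\in\mathcal U.$$

The next lemma collects essentially known facts. Appendix B derives it from the results of [vH13] and an argument of Rosenthal [Ros77].

**Lemma 2.4.** *For a countable class $\mathcal G$ of clopen sets, the following are equivalent.*

1. *$\mathcal G$ has a UC sanitizer.*
2. *There is no infinite sequence of frames in which each is a $\mathcal G$-split of the preceding one.*
3. *Every sequence in $\mathcal G$ has a convergent subsequence.*
4. *$\mathcal G$ is UGC.*

We also need the following consequence of the theorem that the Baire class one functions on a Polish space form an angelic space.

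**Theorem 2.5** ([Ros77], [BFT78, Theorem 3F]). *Let $\mathcal G$ satisfy the conditions of Lemma 2.4, and let $K$ be its closure in the compact product space $\{0,1\}^{\mathcal X}$. Then every member of $K$ is the limit of a sequence from $\mathcal G$, and every sequence in $K$ has a subsequence that converges in $K$.*

In particular, the members of $K$ are $G_\delta$ sets, and $\|\mu-\nu\|_K=\|\mu-\nu\|_{\mathcal G}$.

## 3 Sanitization

Items 1 and 2 of Theorem 1.5 are equivalent by Lemma 2.4, and item 3 implies item 2. It remains to construct a private sanitizer when $\mathcal F$ is UGC. Put
$$\mathcal G=\{C\triangle C':C,C'\in\mathcal F\}.$$
Condition 3 of Lemma 2.4 passes from $\mathcal F$ to $\mathcal G$, so $\mathcal G$ is UGC too. The algorithm relies on the following theorem, which we prove in Section 4.

**Theorem 3.1** (Landmarks). *There are universally measurable maps $\varphi_i:\mathcal X^{m_i}\to\mathcal X$, for $i\in\mathbb N$, that depend only on $\mathcal G$ and have the following property. For a distribution $P$, let*
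$$L_P=\Big\{x:\ \Pr_{S\sim P^{m_i}}[\varphi_i(S)=x]>0\text{ for some }i\Big\}.$$
*For every $P$ and every $\alpha>0$, some finite $N\subseteq L_P$ intersects every $B\in\mathcal G$ with $P(B)\ge\alpha$.*

---

**Algorithm 1: Private Universal Sanitizer**

**Input:** a dataset $S$ of $n$ records.

1. Let $k\ge0$ be the largest integer with $k^2\le\min\{\frac14\log_2n,\ \sqrt{n/\ln(2/\delta(n))}\}$. If $k=0$, return $(x_0)$.
2. Set $b=\lfloor n/(2k^2)\rfloor$. Arrange the first $k^2b$ records into $k$ groups, each made of $b$ blocks of $k$ records. Let $T$ consist of the remaining $n'\ge n/2$ records.
3. For each $i\le k$ with $m_i\le k$, apply $\varphi_i$ to the first $m_i$ records of each block in group $i$. Run the stability-based histogram on these $b$ values. Keep the $k$ released values with the largest noisy counts, or all of them if fewer are released. Let $D$ be the set of all values kept.
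4. For $C\in\mathcal F$, let $C^*$ be the first member of $\mathcal F$ that agrees with $C$ on $D$. Let $R=\{C^*:C\in\mathcal F\}$.
5. For each $C\in R$, set $a(C)=P_T(C)+\mathrm{Lap}(|R|/(\varepsilon n'))$.
6. Return a dataset $\hat S$ for which $\sup_{C\in\mathcal F}|P_{\hat S}(C)-a(C^*)|$ is within $1/n$ of its infimum over all nonempty finite datasets.

---

Note that $|D|\le k^2$, and so $|R|\le2^{k^2}\le n^{1/4}$. The objective in Step 6 is a Borel function of $(D,a,\hat S)$. It therefore has a universally measurable approximate minimizer [BS78, Proposition 7.50].

**Theorem 3.2.** *Algorithm 1 is $(\varepsilon,\delta(n))$-differentially private.*

*Proof.* Changing a record in group $i$ changes at most one input to the $i$th histogram. The output is a function of that histogram, the unchanged records and independent coins, so Theorem 2.2 applies.

Changing a record in $T$ does not affect $D$. Given $D$, the vector $(P_T(C))_{C\in R}$ has sensitivity at most $|R|/n'$. Hence Step 5 is private by Theorem 2.1, and Step 6 is post-processing. ∎

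**Theorem 3.3.** *Algorithm 1 is universally consistent.*

*Proof.* Fix $P$ and $\alpha>0$, and take $N$ from Theorem 3.1. We first show that $\Pr[N\subseteq D]\to1$.

The assumption on $\delta$ gives $k\to\infty$. For large $n$ we also have
$$b\ge\frac n{4k^2}\ge\frac14\sqrt{n\ln(2/\delta(n))}.$$
Thus $b\to\infty$, and the threshold of the histogram is $o(b)$.

Let $x\in N$, and suppose that $\varphi_i$ takes the value $x$ with probability $p>0$. For large $n$ we have $k\ge\max\{i,m_i,4/p\}$. With probability tending to one, both of the following hold in the $i$th histogram:

- The value $x$ occurs at least $3pb/4$ times. This follows from the law of large numbers.
- All noise variables have magnitude at most $pb/4$. This fails with probability at most $be^{-\varepsilon pb/8}$.

Then the noisy count of $x$ is at least $pb/2$, which exceeds the threshold. Any value with such a noisy count occurs at least $pb/4$ times, so there are at most $4/p\le k$ such values. Hence $x\in D$. As $N$ is finite, $\Pr[N\subseteq D]\to1$.

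Next, let $\zeta=\max_{C\in R}|a(C)-P(C)|$. The sample $T$ is independent of $D$, so bounding the maximum by a sum gives
$$\mathbb E\,\zeta\le n^{1/4}\left(\frac1{2\sqrt{n'}}+\frac{n^{1/4}}{\varepsilon n'}\right)\longrightarrow0.$$

Suppose that $N\subseteq D$. For each $C\in\mathcal F$, the set $C\triangle C^*$ lies in $\mathcal G$ and misses $N$, so its mass is less than $\alpha$. Therefore
$$\sup_{C\in\mathcal F}|P(C)-a(C^*)|\le\alpha+\zeta.$$
Since $\mathcal F$ is UGC, there are finite datasets arbitrarily close to $P$ in $\|\cdot\|_{\mathcal F}$. The infimum in Step 6 is thus at most $\alpha+\zeta$, and
$$\|P_{\hat S}-P\|_{\mathcal F}\le2\alpha+2\zeta+1/n.$$
The error never exceeds one, so $\limsup_n\operatorname{err}_P(n)\le2\alpha$. Since $\alpha$ was arbitrary, the theorem follows. ∎

## 4 Landmarks

We now prove Theorem 3.1. Let $K$ be the closure of $\mathcal G$, as in Theorem 2.5. In the example of halfplanes, $K$ contains limits of ever thinner wedges and strips, and among these is the line carrying $P$.

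The plan is to select from each sample a heavy member of $K$ that is as thin as possible. Selections made from different samples need not be equal. We will show, however, that some of them coincide exactly inside a cell. Their least point in that cell is then a landmark.

### 4.1 A rank for thinness

By Lemma 2.4, there is no infinite sequence of $\mathcal G$-splits. We can therefore assign an ordinal to each frame by the recursion
$$r(\mathcal U)=\sup\{r(\mathcal U')+1:\ \mathcal U'\text{ is a }\mathcal G\text{-split of }\mathcal U\},\qquad\sup\emptyset=0.$$
There are countably many frames, so the set $\Xi$ of values of $r$ is countable. For VC classes these values are integers, bounded by the dual VC dimension of $\mathcal G$.

For a nonempty set $A\subseteq\mathcal X$, define
$$\rho(A)=\min\{r(\mathcal U):\ \mathcal U\text{ meets }A\}\in\Xi.$$
Smaller sets have larger or equal rank. Since cells are open, $A$ and its topological closure $\overline A$ have the same rank.

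For $\xi\in\Xi$, let
$$K_\xi=\{A\in K:\text{ every frame }\mathcal U\text{ with }r(\mathcal U)<\xi\text{ has a cell disjoint from }A\}.$$
Being disjoint from a given set is a closed condition in $\{0,1\}^{\mathcal X}$, and frames are finite. Hence $K_\xi$ is compact. Its nonempty members are the sets $A\in K$ with $\rho(A)\ge\xi$.

The next lemma is the heart of the proof. It says that when the rank does not increase in the limit, pointwise convergence forces exact local agreement.

**Lemma 4.1.** *Let $A,A_1,A_2,\ldots$ be nonempty members of $K$ with $A_j\to A$ and $\rho(A_j)\ge\rho(A)$ for all $j$. Then there is a cell $W$ such that*
$$\overline{A_j}\cap W=A\cap W\ne\emptyset\qquad\text{for infinitely many }j.$$

*Proof.* Write $Y_j=\overline{A_j}$. Take a frame $\mathcal U$ that meets $A$ and has $r(\mathcal U)=\rho(A)$. For each $U\in\mathcal U$ choose a point $x_U\in A\cap U$. For all large $j$, these finitely many points belong to $A_j$. We claim that for each such $j$,
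$$Y_j\cap U\subseteq A\qquad\text{for some }U\in\mathcal U.\tag{1}$$

Suppose not, and choose $y_U\in(Y_j\cap U)\setminus A$ for every $U\in\mathcal U$. Since $A\in K$, some $B\in\mathcal G$ agrees with $A$ on all the points $x_U$ and $y_U$. As $B$ is clopen, there are cells with
$$x_U\in U^1\subseteq U\cap B,\qquad y_U\in U^0\subseteq U\setminus B.$$
These cells form a $\mathcal G$-split $\mathcal U'$ of $\mathcal U$, and $\mathcal U'$ meets $Y_j$. Hence
$$\rho(A_j)=\rho(Y_j)\le r(\mathcal U')<r(\mathcal U)=\rho(A).$$
This contradiction proves (1).

Since $\mathcal U$ is finite, a single cell $U$ satisfies (1) for all $j$ in an infinite set $J$. The set $A\cap U$ is a nonempty $G_\delta$ subset of a Polish space, so the Baire category theorem applies to it. Because $A_j\to A$, it is covered by the closed sets
$$\bigcap_{j\in J,\ j\ge i}Y_j,\qquad i\in\mathbb N.$$
One of these has nonempty interior relative to $A\cap U$. So there are an index $i$ and a cell $W\subseteq U$ with $\emptyset\ne A\cap W\subseteq Y_j$ for all $j\in J$ with $j\ge i$. The reverse inclusion $Y_j\cap W\subseteq A$ follows from (1). ∎

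### 4.2 Selecting a set from a sample

Fix $\xi\in\Xi$, a rational $q>0$, and integers $\ell\ge0$ and $m\ge1$. For a tuple $z\in\mathcal X^\ell$ of points to be avoided and a sample $s\in\mathcal X^m$, let
$$K_{\xi,q}(z,s)=\{A\in K_\xi:\ A\text{ contains no entry of }z,\ P_s(A)\ge q\}.$$
This is a compact family of nonempty sets.

**Lemma 4.2.** *One can assign to each $(z,s)$ a closed set $Y_{\xi,q}(z,s)$ so that the following hold.*

1. *If $K_{\xi,q}(z,s)$ is nonempty, then $Y_{\xi,q}(z,s)$ is the closure of one of its members.*
2. *For every cell $V$, the set $\{(z,s):Y_{\xi,q}(z,s)\cap V\ne\emptyset\}$ is universally measurable.*

*Proof.* If $K_{\xi,q}(z,s)$ is empty, take the empty set. Otherwise go through the cells in a fixed order. *Discard* a cell if some member of $K_{\xi,q}(z,s)$ is disjoint from it and from all previously discarded cells. Let $Y_{\xi,q}(z,s)$ be the complement of the union of the discarded cells.

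By compactness, some $A\in K_{\xi,q}(z,s)$ is disjoint from all discarded cells. It intersects every other cell, since otherwise that cell would have been discarded. Thus $Y_{\xi,q}(z,s)=\overline A$, and a cell intersects this set exactly when it is not discarded.

For measurability, let $O$ be a finite, possibly empty, union of cells. Let $E_O$ be the set of $(z,s)$ for which some member of $K_{\xi,q}(z,s)$ is disjoint from $O$. Each decision of the procedure is determined by finitely many such events. It therefore suffices to show that $E_O$ is coanalytic.

List the frames with $r(\mathcal U)<\xi$ as $\mathcal U_1,\mathcal U_2,\ldots$. By compactness, $(z,s)\in E_O$ if and only if, for every finite initial segment $\mathcal U_1,\ldots,\mathcal U_t$ of this list, there are cells $U_1\in\mathcal U_1,\ldots,U_t\in\mathcal U_t$ such that
$$\text{some }A\in K\text{ misses }z\text{ and }O\cup U_1\cup\dots\cup U_t,\text{ and has }P_s(A)\ge q.\tag{2}$$
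Since $K$ is compact and $\mathcal G$ is dense in it, (2) is equivalent to the following statement: for every finite tuple $v$ of points of $O\cup U_1\cup\dots\cup U_t$, some $B\in\mathcal G$ misses $z$ and $v$ and has $P_s(B)\ge q$.

As $\mathcal G$ is countable, this statement is a Borel condition on $(z,s,v)$ quantified universally over $v$. It is therefore coanalytic in $(z,s)$. Coanalytic sets are closed under countable unions and intersections, so $E_O$ is coanalytic. ∎

For a cell $W$, define
$$\psi_{\xi,q,W}(z,s)=\min\big(Y_{\xi,q}(z,s)\cap W\big),$$
with the value $x_0$ if the intersection is empty. The coordinates of this point are determined, one after another, by which cells intersect $Y_{\xi,q}(z,s)$. Hence the map is universally measurable. As $\xi,q,W,\ell,m$ vary, we obtain countably many maps $\psi$.

Let $\Phi$ be the smallest family of maps with the following closure property. Whenever $\ell\ge0$, the maps $\phi_1,\ldots,\phi_\ell$ belong to $\Phi$, and $\psi$ is one of the above maps with $\ell$ avoided points, the family also contains
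$$(s_1,\ldots,s_\ell,s)\longmapsto\psi\big((\phi_1(s_1),\ldots,\phi_\ell(s_\ell)),\,s\big).$$
Here $s_1,\ldots,s_\ell,s$ are disjoint blocks of arguments, and the case $\ell=0$ starts the construction.

The family $\Phi$ is countable and its members are universally measurable. We let $\varphi_1,\varphi_2,\ldots$ enumerate it. The resulting set $L_P$ is countable. Because the blocks are independent, it satisfies
$$z\in(L_P)^\ell\ \text{ and }\ \Pr_{S\sim P^m}[\psi(z,S)=x]>0\quad\Longrightarrow\quad x\in L_P.\tag{3}$$

### 4.3 Proof of Theorem 3.1

Fix $P$ and $\alpha>0$, where we may assume that $\alpha$ is rational. Enumerate $L_P$, and let $z_j$ list its first $j$ points, or all of them if there are fewer.

Suppose that no finite $N$ works. Then for each $j$ some $B_j\in\mathcal G$ misses $z_j$ and has $P(B_j)\ge\alpha$. By bounded convergence, any subsequential limit of these sets belongs to
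$$K'=\{A\in K:\ A\cap L_P=\emptyset,\ P(A)\ge\alpha\}.$$
So $K'$ is nonempty. By Theorem 2.5 and bounded convergence, every sequence in $K'$ has a subsequence converging to a member of $K'$.

**A member of maximal rank.** The set $\{\rho(A):A\in K'\}$ is countable. So there is a sequence in $K'$ whose ranks are nondecreasing and eventually reach or exceed each element of this set. Let $A^*\in K'$ be a subsequential limit. Since every $K_\xi$ is closed, $\rho(A^*)$ is at least each rank in the sequence. Hence
$$\xi:=\rho(A^*)=\max_{A\in K'}\rho(A).$$

**Independent selections.** For $j\ge1$, let $\eta_j=\alpha2^{-j}$ and $q_j=\alpha-\eta_j$. Since $\mathcal G$ is UGC, we can draw independent samples $S_1,S_2,\ldots$ from $P$, of fixed sizes large enough that
$$\Pr\big[\|P_{S_j}-P\|_K>\eta_j\big]\le2^{-j}.$$
Put $Z_{j,W}=\psi_{\xi,q_j,W}(z_j,S_j)$. Almost surely, both of the following hold.

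- **(a)** For all large $j$, we have $\|P_{S_j}-P\|_K\le\eta_j$.
- **(b)** For every cell $W$ and all $j\ne j'$, if $Z_{j,W}=Z_{j',W}$, then this common value belongs to $L_P$.

Statement (a) follows from the Borel–Cantelli lemma. For (b), note that (3) gives $\Pr[Z_{j,W}=x]=0$ for every $x\notin L_P$. Conditioning on the independent variable $Z_{j',W}$ then gives $\Pr[Z_{j,W}=Z_{j',W}\notin L_P]=0$, and there are only countably many triples $(W,j,j')$.

**The contradiction.** Fix an outcome that satisfies (a) and (b). For large $j$, the set $A^*$ belongs to $K_{\xi,q_j}(z_j,S_j)$. By Lemma 4.2, we then have $Y_{\xi,q_j}(z_j,S_j)=\overline{A_j}$ for some nonempty $A_j\in K$ with
$$\rho(A_j)\ge\xi,\qquad A_j\text{ misses }z_j,\qquad P(A_j)\ge\alpha-2\eta_j.$$

Pass to a subsequence along which $A_j$ converges to some $A\in K$. The last two properties give $A\in K'$, so $\rho(A)\le\xi\le\rho(A_j)$. By Lemma 4.1, there is a cell $W$ with $\overline{A_j}\cap W=A\cap W\ne\emptyset$ for infinitely many $j$. For all these indices,
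$$Z_{j,W}=\min(A\cap W)\in A.$$
By (b), this point belongs to $L_P$. This contradicts $A\cap L_P=\emptyset$. ∎

The proof of Theorem 1.5 is now complete.

## 5 Applications

### 5.1 Certified synthetic data

**Theorem 5.1.** *Let $\mathcal C$ be a separable UGC class, let $\varepsilon>0$, and let $\alpha,\beta,\delta\in(0,1)$. There is an $(\varepsilon,\delta)$-DP algorithm that reads records from a stream and satisfies the following for every $P$. On an i.i.d. stream from $P$, it halts almost surely. With probability at least $1-\beta$, its output satisfies $\|P_{\hat S}-P\|_{\mathcal C}\le\alpha$.*

*Proof.* In round $t=1,2,\ldots$, put $n=2^t$ and $\beta_t=\beta2^{-t}$. Run Algorithm 1, with constant $\delta$, on $n$ fresh records to obtain $\hat S$. Read another $n$ records $S'$ and compute
$$\hat\alpha_t=\|P_{\hat S}-P_{S'}\|_{\mathcal C}+\mathrm{Lap}\Big(\frac1{\varepsilon n}\Big)+\sqrt{\frac{\ln(2/\beta_t)}{2n}}+\frac{\ln(1/\beta_t)}{\varepsilon n}.$$
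Halt and return $\hat S$ if $\hat\alpha_t\le\alpha$.

Given $\hat S$, the first term has sensitivity $1/n$ in $S'$. Each record enters only one private computation, so the output and the stopping time are jointly $(\varepsilon,\delta)$-DP.

By Jensen's inequality, the first term has conditional expectation at least $\|P_{\hat S}-P\|_{\mathcal C}$. McDiarmid's inequality and the Laplace tail then give
$$\Pr\big[\hat\alpha_t<\|P_{\hat S}-P\|_{\mathcal C}\big]\le\beta_t/2+\beta_t/2.$$
A union bound over $t$ proves accuracy. Finally, $\hat\alpha_t\to0$ in probability, by Theorem 3.3 and the UGC property. So the algorithm halts almost surely. ∎

### 5.2 Proper and semi-supervised learning

**Theorem 5.2.** *Let $\mathcal C$ be separable, and let $\varepsilon\le1$ and $\delta$ be as in Theorem 1.5.*

1. *If $\mathcal C$ is UGC, it has a proper private learner whose expected classification error tends to the infimum over $\mathcal C$, under every distribution on $\mathcal X\times\{0,1\}$.*
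2. *If $\mathcal C$ has VC dimension $d<\infty$, it has a proper semi-supervised learner for the realizable case that is private in both its labeled and its unlabeled data. The learner has error at most $\alpha$ with probability at least $1-\beta$, using*
$$m=O\Big(\frac{d\log(2/\alpha)+\log(2/\beta)}{\varepsilon\alpha}\Big)$$
*labeled examples and a finite number of unlabeled examples that depends on the marginal.*

*Proof.* For item 1, consider the error sets $\{(x,y):\mathbf 1_C(x)\ne y\}$ with $C\in\mathcal F$. They inherit condition 3 of Lemma 2.4, so they form a UGC class. Sanitize the labeled sample for this class, and return the first member of $\mathcal F$ with the fewest mistakes on the synthetic data. Its excess error is at most twice the error of the sanitizer.

For item 2, let $P$ be the marginal. Sanitize the unlabeled sample for the separable UGC class $\{C\triangle C':C,C'\in\mathcal C\}$. With enough unlabeled data, the synthetic empirical measure $\nu$ has error at most $\alpha/16$ with probability at least $1-\beta/2$.

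Greedily choose a maximal $H\subseteq\mathcal F$ whose distinct members satisfy $\nu(h\triangle h')>\alpha/16$. Haussler's packing bound [Hau95] gives $|H|\le e(d+1)(32e/\alpha)^d$. The target $c$ agrees with a member of $\mathcal F$ on the finite support of $\nu$. So some $h\in H$ has $\nu(h\triangle c)\le\alpha/16$, and therefore $P(h\triangle c)\le\alpha/8$.

Now apply the exponential mechanism [MT07]: choose a member of $H$ with probability proportional to $\exp(-\varepsilon M/2)$, where $M$ is its number of mistakes on the labeled sample. This step is $(\varepsilon,0)$-DP. For the stated $m$, Chernoff bounds and a union bound show that all of the following hold with probability at least $1-\beta/2$:

- The hypothesis $h$ has empirical error at most $\alpha/4$.
- Every member of $H$ with error above $\alpha$ has empirical error above $\alpha/2$.
- The chosen member has empirical error within $\alpha/4$ of the minimum.

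The chosen member then has error at most $\alpha$. Each record enters only one of the two private steps, so the learner is private. ∎

## References

- [AAB+26] M. Afzali, H. Ashtiani, A. Bie, G. Kamath, P. Liu, A. Mouzakis, V. Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878.
- [ABM19] N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. NeurIPS 2019.
- [ALMM19] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
- [AN12] T. Adams, A. Nobel. Uniform approximation of Vapnik–Chervonenkis classes. *Bernoulli*, 2012.
- [BCM+20] R. Bassily, A. Cheu, S. Moran, A. Nikolov, J. Ullman, Z. S. Wu. Private query release assisted by public data. ICML 2020.
- [BFT78] J. Bourgain, D. Fremlin, M. Talagrand. Pointwise compact sets of Baire-measurable functions. *Amer. J. Math.*, 1978.
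- [BHM+21] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, A. Yehudayoff. A theory of universal learning. STOC 2021.
- [BKK+22] O. Bousquet, H. Kaplan, A. Kontorovich, Y. Mansour, S. Moran, M. Sadigurschi, U. Stemmer. Differentially-private Bayes consistency. arXiv:2212.04216.
- [BLR13] A. Blum, K. Ligett, A. Roth. A learning theory approach to non-interactive database privacy. *J. ACM*, 2013.
- [BNS15] A. Beimel, K. Nissim, U. Stemmer. Learning privately with labeled and unlabeled examples. SODA 2015.
- [BNS19] M. Bun, K. Nissim, U. Stemmer. Simultaneous private learning of multiple concepts. *JMLR*, 2019.
- [BNSV15] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.
- [BoLM20] O. Bousquet, R. Livni, S. Moran. Synthetic data generators: sequential and private. NeurIPS 2020.
- [Bou80] J. Bourgain. On convergent sequences of continuous functions. *Bull. Soc. Math. Belg.*, 1980.
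- [BS78] D. Bertsekas, S. Shreve. *Stochastic Optimal Control: The Discrete Time Case*. Academic Press, 1978.
- [BSR26] M. Blanchard, A. Shetty, A. Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585.
- [BSV24] M. Boedihardjo, T. Strohmer, R. Vershynin. Private measures, random walks, and synthetic data. *Probab. Theory Related Fields*, 2024.
- [BuLM20] M. Bun, R. Livni, S. Moran. An equivalence between private classification and online prediction. FOCS 2020.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [DG90] L. Devroye, L. Györfi. No empirical probability measure can converge in the total variation sense for all distributions. *Ann. Statist.*, 1990.
- [DGZ91] R. Dudley, E. Giné, J. Zinn. Uniform and universal Glivenko–Cantelli classes. *J. Theoret. Probab.*, 1991.
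- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [GGKM21] B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. STOC 2021.
- [Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- [HRS20] N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis of online and differentially private learning. NeurIPS 2020.
- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- [Kec95] A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [NRS07] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.
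- [Ros77] H. Rosenthal. Point-wise compact subsets of the first Baire class. *Amer. J. Math.*, 1977.
- [SS21] V. Singhal, T. Steinke. Privately learning subspaces. NeurIPS 2021.
- [Tar08] G. Tardos. Optimal probabilistic fingerprint codes. *J. ACM*, 2008.
- [VC71] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.
- [vH13] R. van Handel. The universal Glivenko–Cantelli property. *Probab. Theory Related Fields*, 2013.
- [WZ10] L. Wasserman, S. Zhou. A statistical framework for differential privacy. *JASA*, 2010.

## A Necessity of the Assumptions

### A.1 Exponentially small $\delta$

*Proof of Theorem 1.6.* Suppose first that there are countably many types $T_1,T_2,\ldots$. They are Borel, and each member of $\mathcal C$ is a union of types. Add $\mathrm{Lap}(2/\varepsilon)$ noise to the counts of the first $\lceil\sqrt n\rceil$ types, and round each result to the nearest nonnegative integer. Output that many copies of a fixed representative of each type, or $(x_0)$ if all results are zero. This is $(\varepsilon,0)$-DP.

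The expected total perturbation is $o(n)$, and the mass of the omitted types tends to zero. Empirical frequencies on a countable set converge in $\ell_1$. Hence the synthetic type frequencies converge in $\ell_1$, in probability, to $(P(T_i))_i$, and the sanitizer is UC.

For the converse we use a packing argument, as in [HT10]. Let $I$ be an uncountable set of points of distinct types, and suppose that $\mathcal A$ is a private UC sanitizer. Choose $\gamma\in(0,1/2)$ with $2\gamma\varepsilon<c$. For $x\in I$, let $P_x$ put mass $\gamma$ on $x$ and mass $1-\gamma$ on $x_0$. These distributions are at pairwise distance $\gamma$, so the events
$$E_x=\{\hat S:\|P_{\hat S}-P_x\|_{\mathcal C}<\gamma/2\}$$
are disjoint. Let $S^0_n$ consist of $n$ copies of $x_0$.

Fix $x\in I$. By consistency and the law of large numbers, for every large $n$ there is a dataset that differs from $S_n^0$ in at most $2\gamma n$ records and on which $E_x$ has probability at least $1/2$. Applying Definition 1.1 once for each of these records gives
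$$\tfrac12\le e^{2\gamma\varepsilon n}\big(\Pr[\mathcal A(S_n^0)\in E_x]+n\delta(n)\big).$$
For a large $n$ with $\delta(n)\le e^{-cn}$, this forces $\Pr[\mathcal A(S_n^0)\in E_x]>0$.

For each $n$, only countably many of the disjoint events $E_x$ can have positive probability. So $I$ is countable, a contradiction. ∎

### A.2 A non-separable class

*Proof of Theorem 1.7.* For $x,y\in\{0,1\}^{\mathbb N}$, write $x\equiv y$ if they differ on a set of coordinates of density zero. This is a Borel equivalence relation, and we let $\mathcal C$ be the set of its classes.

For any $P$ and $\alpha>0$, only finitely many classes have mass at least $\alpha$. The squared empirical masses of all other classes have expected sum at most $\alpha+1/n$. Hence $\mathcal C$ is UGC.

The lower bound is a fingerprinting argument [Tar08, BUV14], with the code hidden in a sparse set of coordinates. Independently for each $j\ge1$, put $j$ into a set $J$ with probability $1/j$. If $j\in J$, draw $p_j$ from the density $1/(\pi\sqrt{p(1-p)})$ on $(0,1)$. Otherwise draw $p_j$ uniformly from $\{0,1\}$. Let $P=\bigotimes_j\mathrm{Ber}(p_j)$.

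Since $\mathbb E\sum_{j\in J}1/j<\infty$, Kronecker's lemma shows that $J$ has density zero almost surely. In that case $P$ is concentrated on one member of $\mathcal C$.

Draw $x_1,\ldots,x_n\sim P$, run the sanitizer, and let $y$ be a uniformly random synthetic record. By the hypothesis and bounded convergence, $\Pr[y\equiv x_1]\ge3/4$ for all large $n$, where the probability includes the choice of $P$. Fix such an $n$. All limits below are as $t\to\infty$.

Put $e_j=\Pr[y_j\ne x_{1j}]$ and $H_t=\sum_{j\le t}1/j$. Fatou's lemma gives $\limsup_t\frac1t\sum_{j\le t}e_j\le1/4$. By partial summation,
$$\sum_{j\le t}e_j/j\le\big(\tfrac14+o(1)\big)H_t.\tag{4}$$
Define
$$u_{ij}=\frac{x_{ij}-p_j}{\sqrt{p_j(1-p_j)}}\ \text{ for }j\in J,\qquad u_{ij}=0\ \text{ for }j\notin J,\qquad Z_i=\sum_{j\le t}y_ju_{ij}.$$

**Accuracy makes the scores large.** For $v\in\{0,1\}^n$, let $f_j(v)=\mathbb E[y_j\mid(x_{1j},\ldots,x_{nj})=v]$, and put $\Delta_j=f_j(1^n)-f_j(0^n)$. Each of the two constant columns has probability at least $(1-1/j)/2$. So $2e_j\ge(1-1/j)(1-\Delta_j)$, which gives
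$$\Delta_j\ge1-2e_j-2/j.$$

Given column $j$, the output is independent of $p_j$ and of whether $j\in J$. The polynomial $g_j(p)=\mathbb E_{v\sim\mathrm{Ber}(p)^n}f_j(v)$ satisfies
$$p(1-p)g_j'(p)=\mathbb E_{v\sim\mathrm{Ber}(p)^n}\Big[f_j(v)\sum_i(v_i-p)\Big].$$
Therefore
$$\mathbb E\Big[y_j\sum_iu_{ij}\Big]=\frac1{\pi j}\int_0^1g_j'(p)\,dp=\frac{\Delta_j}{\pi j}.$$
Together with (4), this yields
$$\sum_i\mathbb EZ_i\ge\Big(\frac1{2\pi}-o(1)\Big)H_t.\tag{5}$$

**Privacy makes them small.** Let $y'$ be obtained like $y$, but with $x_i$ replaced by a fresh draw from $P$. Put $Z_i'=\sum_{j\le t}y_j'u_{ij}$. Given $P$ and $y'$, the variables $u_{ij}$ are independent and centered, so $\mathbb E(Z_i')^2\le H_t$. Privacy and Chebyshev's inequality give
$$\Pr[Z_i>H_t^{2/3}]\le e^\varepsilon H_t^{-1/3}+\delta(n).$$

Also $Z_i\le\sum_{j\le t}|u_{ij}|$. The right side is a sum of independent terms, and its mean and variance are at most $H_t$. Hence
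$$\mathbb EZ_i\le H_t^{2/3}+H_t\Pr[Z_i>H_t^{2/3}]+\sqrt{H_t}\le\big(\delta(n)+o(1)\big)H_t.$$
Summing over $i$ and comparing with (5), we get $n\delta(n)\ge1/(2\pi)$. ∎

## B Details on the Non-Private Characterization

We use the following part of van Handel's theorem [vH13, Theorem 1.3]. A countable class of Borel subsets of a standard Borel space is UGC if it contains no *$\sigma$-independent* sequence. This is a sequence $(B_j)$ such that every $s\in\{0,1\}^{\mathbb N}$ equals $(\mathbf 1_{B_j}(x))_j$ for some point $x$.

*Proof of Lemma 2.4.*

**1 ⇒ 2.** Suppose that there is an infinite sequence of splits, made by sets $B_1,B_2,\ldots$. Start from one cell of the first frame, and follow the subcells specified by $s\in\{0,1\}^{\mathbb N}$. They decrease strictly, so they shrink to a point $\theta(s)$. The map $\theta$ is continuous, and $\theta(s)\in B_j$ exactly when $s_j=1$.

Draw $p_1,p_2,\ldots$ independently and uniformly from $\{1/4,3/4\}$. Let $P$ be the image of $\bigotimes_j\mathrm{Ber}(p_j)$ under $\theta$, so that $P(B_j)=p_j$. Given $n$ records and the sanitizer's coins, the $p_j$ remain independent. Each takes either value with probability at least $1/(1+3^n)$.

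An output with error below $1/4$ determines all the $p_j$, so this event has probability zero. This holds for every $n$. By Fubini's theorem, some $P$ has $\operatorname{err}_P(n)\ge1/4$ for all $n$, and the sanitizer is not UC.

**2 ⇒ 3.** Suppose that $(B_j)$ has no convergent subsequence. For an infinite $M\subseteq\mathbb N$, let $O(M)$ be the set of points at which $(B_j)_{j\in M}$ fails to converge. This set is nonempty, and $O(M')\subseteq O(M)$ whenever $M'\setminus M$ is finite.

Go through the cells in order. For each cell $V$, shrink the current index set to an infinite subset $M'$ with $O(M')\cap V=\emptyset$, if there is one. Let $M$ be an infinite set that is contained, up to finitely many elements, in each of the resulting index sets. Put $Z=O(M)$. By construction, a cell that intersects $Z$ also intersects $O(M')$ for every infinite $M'\subseteq M$.

Let $U$ be a cell that intersects $Z$. For all but finitely many $j\in M$, both $B_j$ and its complement intersect $U\cap Z$. Otherwise, along some infinite $M'\subseteq M$, the indicators would equal one fixed constant on $U\cap Z$. Then $O(M')$, being a subset of $Z$, would miss $U$.

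Since frames are finite and the sets $B_j$ are clopen, every frame that meets $Z$ has a split that meets $Z$. Starting from $\{\mathcal X\}$, we obtain an infinite sequence of splits.

**3 ⇒ 4.** A $\sigma$-independent sequence has no convergent subsequence, so van Handel's theorem applies.

**4 ⇒ 1.** Return the input sample. ∎
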